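# A Short Proof of the One Shot Inverse Learning Bound for Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm reveals information about its rewards through the arms that it discards. Guha et al. [2024] use this to estimate a linear reward parameter from one run of Phased Elimination, given the active sets, the optimal arm and its positive mean reward. If the action set contains near-optimal arms spread around the optimal one, with spread exponent $\omega>1$, their main theorem bounds the relative error after $T$ rounds by $\widetilde{\mathcal O}\big(d^{\frac{2\omega-1}{2\omega}}T^{-\frac{\omega-1}{2\omega}}\big)$. We give a short proof of this bound, with explicit constants and an explicit condition on the length of the run. A sign argument replaces the condition number analysis. The estimator is theirs, with a fallback for the case in which their selection rule finds no arm.

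## 1 INTRODUCTION

Inverse reinforcement learning seeks the reward function behind an agent's behavior. Optimal behavior usually does not determine that function [Ng and Russell, 2000], but an agent that is still learning reveals more. Guha et al. [2024] quantify this for linear bandits. Their estimator selects $d$ arms discarded in the last phase of Phased Elimination, assigns them a common reward, and solves a linear system.

The difficulty is that the selected arms may be almost parallel. The original proof therefore bounds the condition number of the system. It factors the matrix of arms, applies singular value perturbation inequalities, and asserts that equal angles are the worst case. It then computes a Gram matrix by trigonometry, diagonalizes it, and invokes a least squares perturbation bound.

We avoid these steps by writing the error as $t\theta^*+w$, where $\theta^*$ is the true parameter and $w$ is orthogonal to the optimal arm. The selected arms all have positive reward, so $t\theta^*$ shifts their predicted rewards in the same direction. They also surround the optimal arm, so $w$ cannot oppose that shift at all of them. This bounds $t$, and a bound on $w$ follows.

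**Contributions.**

- We prove the bound of Guha et al. [2024, Theorem 4.1] in their setting, for sufficiently long runs, with the same dependence on dimension, horizon and arm lengths (Theorem 4.1).
- We replace the spectral analysis by one elementary inequality, which handles unequal lengths and angles directly (Lemma D.1). The only outside results used are the Kiefer–Wolfowitz theorem and the sub-Gaussian tail bound, and both concern only the demonstrator.

**Outline.** Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 gives the estimator and the theorem. Appendices B–D contain the complete proof.

## 2 RELATED WORK

**Inverse bandits.** Guo et al. [2022] introduced reward estimation from a single exploring demonstrator in multi-armed bandits, including the idea of reading an arm's gap from its elimination time. The linear problem, the estimator and the rate studied here are due to Guha et al. [2024]. We keep their plan of locating the selected rewards, inverting a linear system, and converting phases to rounds. We know of no other proof of their theorem. Petriconi et al. [2026] study a different target, the internal gap estimates of a randomized demonstrator.

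**Phased Elimination.** Appendix C is the textbook analysis of this algorithm [Lattimore and Szepesvári, 2020, Chapter 22], included for completeness.

**Regular simplices.** The simplex identities in Appendix B are standard. So is the fact that every vector has nonnegative inner product with some vertex of a centered simplex. Such vertices serve as positive bases in derivative-free optimization; see Coope and Tappenden [2017]. Our contribution is to combine these facts with the splitting along $\theta^*$.

## 3 PROBLEM FORMULATION

### 3.1 STOCHASTIC LINEAR BANDITS

Let $d\ge2$ and let $\mathcal A\subset\mathbb R^d\setminus\{0\}$ be finite. All norms are Euclidean. Put $\chi_1=\min_{a\in\mathcal A}\|a\|$ and $\chi_2=\max_{a\in\mathcal A}\|a\|$. Playing $a_t$ yields $x_t=\langle a_t,\theta^*\rangle+\eta_t$, where $\eta_t$ is 1-sub-Gaussian conditionally on the past. An optimal arm $a^*$ has mean reward $\mu^*>0$. The gap of an arm is $\Delta(a)=\mu^*-\langle a,\theta^*\rangle$.

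### 3.2 PHASED ELIMINATION

Fix $\iota,\delta\in(0,1)$ and set
$$\epsilon_\ell=2^{-\ell},\qquad \nu_\ell=\iota\epsilon_\ell,\qquad J_\ell=\log\frac{|\mathcal A|\ell(\ell+1)}{\delta}.$$

By the Kiefer–Wolfowitz theorem [Lattimore and Szepesvári, 2020, Theorem 21.1], every nonempty $X\subseteq\mathcal A$ has a G-optimal design $\pi$ with the following properties. It is a probability distribution on at most $d(d+1)/2$ arms of $X$. The matrix $M=\sum_b\pi(b)bb^\top$ has range $\operatorname{span}X$, and its pseudoinverse satisfies $a^\top M^+a\le d$ for all $a\in X$.

> **Algorithm 1: Phased Elimination.** Set $\mathcal A_1=\mathcal A$. In phase $\ell=1,2,\dots$:
>
> 1. Take such a design $\pi_\ell$ on $\mathcal A_\ell$, and play each arm $a$ exactly $\lceil 2dJ_\ell\pi_\ell(a)/\nu_\ell^2\rceil$ times.
> 2. Summing over this phase, form $V_\ell=\sum_t a_ta_t^\top$ and $\theta_\ell=V_\ell^+\sum_t a_tx_t$.
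> 3. Set $\mathcal A_{\ell+1}=\{a\in\mathcal A_\ell:\max_{b\in\mathcal A_\ell}\langle b-a,\theta_\ell\rangle\le2\epsilon_\ell\}$.

The demonstration has $T$ rounds and $L$ completed phases. Either number may be fixed in advance. We write $J=J_L$.

### 3.3 INVERSE LEARNING

The inverse learner knows $\mathcal A$, $a^*$, $\mu^*$, the demonstrator's parameters and the active sets. It does not see the rewards.

We take this model, and the assumption and estimator below, in the form used in Appendices C, D, F and G of Guha et al. [2024]. Those appendices restate and prove the main theorem; the main text of that paper was not available to us.

## 4 METHODOLOGY AND MAIN RESULT

### 4.1 THE INVERSE ESTIMATOR

Let $u=a^*/\|a^*\|$. Let $s_1,\dots,s_d$ be unit vectors forming a regular simplex centered at the origin of $u^\perp$. The estimator has parameters $\omega>1$ and $\gamma\ge0$, and we set
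$$\beta=\big(3(1-\iota)\epsilon_L\big)^{1/\omega}.$$
Call an arm *$i$-aligned* if it can be written as
$$a=\rho\,(u\cos\tau+s_i\sin\tau)+n,\qquad \rho\ge0,\quad \tau\in[\beta,\pi],\quad n\perp u,s_i,\quad \|n\|\le\gamma.$$
Thus $a$ is within $\gamma$ of the plane of $u$ and $s_i$, and its projection is turned from $u$ toward $s_i$ by at least $\beta$. The original proof also uses this orientation, when it places the normalized projections at the vertices of a simplex.

**Assumption 4.1.** *We have $\gamma\le\epsilon_L/\|\theta^*\|$, and for every $i\in[d]$ there is an $i$-aligned arm in $\mathcal A$ with gap at most $4(1-\iota)\epsilon_L$.*

> **Algorithm 2: Inverse Estimator.**
>
> 1. For each $i\in[d]$, choose any $i$-aligned arm $a^i$ from the last eliminated set $\mathcal A_L\setminus\mathcal A_{L+1}$. If there is none, choose one from $\mathcal A_L$.
> 2. With $\hat r=\mu^*-2(1+\iota)\epsilon_L$, return $\hat\theta\in\arg\min_\theta\sum_{i}(\hat r-\langle a^i,\theta\rangle)^2$.

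The fallback in Step 1 is our addition. Whenever the original rule finds its $d$ arms, the two estimators coincide.

**Remark 4.1.** Lemma 4.1 of Guha et al. [2024] asserts that phase $L$ removes active arms of gap above $2(1-\iota)\epsilon_L$. Its calculation supports the threshold $2(1+\iota)\epsilon_L$ instead. Without noise, for example, an arm of gap $2\epsilon_L$ survives. The fallback covers this case. If the arms in Assumption 4.1 have gaps above $2(1+\iota)\epsilon_L$, then on the event of Lemma C.1 the fallback is never used.

### 4.2 ERROR BOUND

Put $\kappa=\min\{\chi_1\beta,\ \mu^*/\|\theta^*\|\}$. The following condition says that the demonstration is long enough:
$$L\ge2,\qquad 16\epsilon_L\le\mu^*,\qquad 16\gamma\sqrt d\le\kappa,\qquad T\ge2(L+1)d^2.\tag{1}$$
Under Assumption 4.1, it holds for all $L\ge L_0(d,\omega,\iota,\chi_1,\mu^*,\|\theta^*\|)$. Indeed, $\epsilon_L$, $\gamma$ and $\gamma/\beta$ tend to zero as $L$ grows, while $T\ge4^L$.

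**Theorem 4.1.** *With probability at least $1-2\delta$, the following holds. If Assumption 4.1 and (1) are satisfied, then Algorithm 2 finds all $d$ arms, and for every permitted choice of them, $\hat\theta$ is unique and*
$$\frac{\|\hat\theta-\theta^*\|}{\|\theta^*\|}\ \le\ \frac{80\chi_2\sqrt d\,\epsilon_L}{\chi_1\mu^*\beta}\ \le\ \frac{560}{\iota(1-\iota)\mu^*}\cdot\frac{\chi_2\,d^{\frac{2\omega-1}{2\omega}}J^{\frac{\omega-1}{2\omega}}}{\chi_1\,T^{\frac{\omega-1}{2\omega}}}.\tag{2}$$

Since $J\ge1$ and $|\mathcal A|L\ge2$, this gives the statement of Guha et al. [2024, Theorem 4.1]: with probability at least $1-|\mathcal A|L\delta$,
$$\frac{\|\hat\theta-\theta^*\|}{\|\theta^*\|}=\mathcal O\!\left(\frac{\chi_2\,d^{\frac{2\omega-1}{2\omega}}J^{\frac{\omega-1}{\omega}}}{\chi_1\,T^{\frac{\omega-1}{2\omega}}}\right).$$
Here, as there, the implied constant depends on $\iota$ and $\mu^*$.

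Condition (1) makes the asymptotic regime of that statement explicit. The original proof likewise divides by $\mu^*-8\epsilon_L$, discards a term $\gamma\sqrt d$ from a denominator, and absorbs the rounding of pull counts. We use the cap on $\gamma$ in Assumption 4.1 only to ensure (1) for large $L$, so any fixed multiple of $\epsilon_L$ would serve equally well.

## 5 DISCUSSION

The argument needs two properties of the selected arms: their rewards are close to a known positive number, and they surround the optimal arm. Whether they were eliminated in the last phase plays no role. We have addressed only the upper bound, and make no claim about the optimality of its exponent.

## REFERENCES

I. Coope and R. Tappenden. Efficient calculation of regular simplex gradients. arXiv:1710.01427, 2017.

E. Guha, J. James, K. Acharya, V. Muthukumar, and A. Pananjady. One shot inverse reinforcement learning for stochastic linear bandits. In *Uncertainty in Artificial Intelligence*, PMLR 244:1491–1512, 2024.

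W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. In *Artificial Intelligence and Statistics*, PMLR 151, 2022.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. In *International Conference on Machine Learning*, 2000.

M. Petriconi, N. Menet, and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $T,\ L$ | Numbers of rounds and completed phases |
| $a^*,\ u,\ \mu^*$ | Optimal arm, its direction and its mean reward |
| $\chi_1,\ \chi_2$ | Smallest and largest arm lengths |
| $\mathcal A_\ell$ | Arms active at the start of phase $\ell$ |
| $\epsilon_\ell,\ \nu_\ell$ | $2^{-\ell}$ and $\iota2^{-\ell}$ |
| $s_1,\dots,s_d$ | Simplex directions in $u^\perp$ |
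| $\beta,\ \gamma$ | Angle and distance thresholds for alignment |
| $\kappa$ | $\min\{\chi_1\beta,\ \mu^*/\lVert\theta^*\rVert\}$ |

## B TECHNICAL LEMMAS

**Lemma B.1 (Simplex Identities).** *For every $w\perp u$,*
$$\sum_{i}\langle s_i,w\rangle=0\qquad\text{and}\qquad\sum_i\langle s_i,w\rangle^2=\frac d{d-1}\|w\|^2.$$

*Proof.* Identify $u^\perp$ isometrically with $\{w\in\mathbb R^d:\sum_iw_i=0\}$ so that $s_i=\sqrt{d/(d-1)}\,(e_i-\mathbf 1/d)$. Then $\langle s_i,w\rangle=\sqrt{d/(d-1)}\,w_i$. □

## C PHASED ELIMINATION PROOFS

The demonstrator estimates every active gap accurately. Each active set therefore lies between two sublevel sets of the gap.

**Lemma C.1 (Active Sets).** *With probability at least $1-2\delta$, for all $\ell\ge2$,*
$$\{a\in\mathcal A:\Delta(a)\le4(1-\iota)\epsilon_\ell\}\ \subseteq\ \mathcal A_\ell\ \subseteq\ \{a\in\mathcal A:\Delta(a)\le4(1+\iota)\epsilon_\ell\}.$$

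*Proof.* Let Algorithm 1 run indefinitely, and condition on the history before phase $\ell$. For $a\in\mathcal A_\ell$,
$$\langle a,\theta_\ell-\theta^*\rangle=\sum_t(a^\top V_\ell^+a_t)\,\eta_t.$$
The squared coefficients sum to $a^\top V_\ell^+a$, which is at most $\nu_\ell^2/(2J_\ell)$ by the design property and the pull counts. The sub-Gaussian tail bound gives $|\langle a,\theta_\ell-\theta^*\rangle|\le\nu_\ell$ except with probability $2e^{-J_\ell}$. Over all arms and phases, these probabilities total at most $\sum_\ell 2\delta/(\ell(\ell+1))=2\delta$.

Suppose that no exception occurs. If $a^*\in\mathcal A_\ell$, then $\max_{b\in\mathcal A_\ell}\langle b-a,\theta_\ell\rangle$ is within $2\iota\epsilon_\ell$ of $\Delta(a)$ for every active $a$. Hence phase $\ell$ keeps all active arms of gap at most $2(1-\iota)\epsilon_\ell$, including $a^*$, and removes those of gap above $2(1+\iota)\epsilon_\ell$. Since $a^*\in\mathcal A_1$ and $2\epsilon_\ell=4\epsilon_{\ell+1}$, induction proves the claim. □

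Counting pulls converts the final accuracy into a function of the horizon.

**Lemma C.2 (Phases and Rounds).** *If $L\ge2$ and $T\ge2(L+1)d^2$, then $\epsilon_L\le7\iota^{-1}\sqrt{dJ/T}$.*

*Proof.* Rounding adds at most $d^2$ pulls per phase, and $J_\ell\le2J$ for $\ell\le L+1$. Therefore
$$T\le\sum_{\ell=1}^{L+1}\left(\frac{4dJ\,4^\ell}{\iota^2}+d^2\right)\le\frac{64\,dJ}{3\iota^2\epsilon_L^2}+\frac T2.$$
Rearrange and use $128/3<49$. □

## D INVERSE ESTIMATOR PROPERTIES

The next lemma is the main step. A linear function that is small on arms of nearly optimal reward surrounding $a^*$ must have small norm.

**Lemma D.1 (Stability).** *Let $q>0$ satisfy $6\gamma\sqrt d\le q$. For $i\in[d]$, suppose that*
$$a^i=p_iu+q_is_i+n_i,\qquad q_i\ge q,\qquad\|n_i\|\le\gamma,\qquad r_i:=\langle a^i,\theta^*\rangle\in[\mu^*/2,\mu^*].$$
*Then every $h\in\mathbb R^d$ satisfies*
$$\|h\|\le\left(\frac{4\|\theta^*\|}{\mu^*}+\frac{6\sqrt d}{q}\right)\max_i|\langle a^i,h\rangle|.$$

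*Proof.* Since $\langle u,\theta^*\rangle>0$, we can write $h=t\theta^*+w$ with $w\perp u$. Put $m=\max_i|\langle a^i,h\rangle|$ and $E=m+\gamma\|w\|$. Expanding $\langle a^i,h\rangle$ gives
$$|tr_i+q_i\langle s_i,w\rangle|\le E\qquad\text{for all }i.\tag{3}$$

The numbers $\langle s_i,w\rangle$ sum to zero, so $t\langle s_j,w\rangle\ge0$ for some $j$. At this index the two terms in (3) cannot cancel. Thus $|t|r_j\le E$, and so $|t|\mu^*\le2E$.

Returning to (3), we get $q|\langle s_i,w\rangle|\le3E$ for every $i$. Lemma B.1 then gives $\|w\|\le3\sqrt d\,E/q$. In particular $\gamma\|w\|\le E/2$, so $E\le2m$. Hence $|t|\le4m/\mu^*$ and $\|w\|\le6\sqrt d\,m/q$, and the triangle inequality finishes the proof. □

It remains to apply this lemma to the arms chosen by Algorithm 2.

*Proof of Theorem 4.1.* Work on the event of Lemma C.1. The arms in Assumption 4.1 belong to $\mathcal A_L$, so the selection succeeds. Each selected arm lies in $\mathcal A_L$, so its mean reward $r_i$ is in $[\mu^*-4(1+\iota)\epsilon_L,\ \mu^*]$. This interval has midpoint $\hat r$. Using (1), we obtain
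$$|\hat r-r_i|\le4\epsilon_L,\qquad r_i\in[\mu^*/2,\mu^*].\tag{4}$$

Write $a^i=p_iu+q_is_i+n_i$ with $(p_i,q_i)=\rho_i(\cos\tau_i,\sin\tau_i)$, as in the definition of alignment.

- If $\tau_i\le\pi/2$, then $q_i+\gamma\ge(\rho_i+\gamma)\sin\tau_i\ge\chi_1\beta/2$.
- If $\tau_i>\pi/2$, then $p_i\le0\le q_i$, so $(q_i+\gamma)\|\theta^*\|\ge r_i\ge\mu^*/2$.

In both cases (1) gives $q_i\ge\kappa/2-\gamma\ge3\kappa/8\ge6\gamma\sqrt d$. Lemma D.1 with $q=3\kappa/8$ therefore yields
$$\|h\|\le\frac{20\sqrt d}{\kappa}\max_i|\langle a^i,h\rangle|\qquad\text{for all }h\in\mathbb R^d.$$
In particular, $a^1,\dots,a^d$ form a basis. Thus $\hat\theta$ is unique and $\langle a^i,\hat\theta\rangle=\hat r$ for every $i$. Taking $h=\hat\theta-\theta^*$ and using (4),
$$\|\hat\theta-\theta^*\|\le\frac{80\sqrt d\,\epsilon_L}{\kappa}.$$

Since $\mu^*\le\chi_2\|\theta^*\|$ and $\chi_1\beta\le\chi_2$, we have $\kappa\|\theta^*\|\ge\chi_1\beta\mu^*/\chi_2$. This proves the first inequality in (2). The second follows from Lemma C.2:
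$$\frac{\epsilon_L}{\beta}=\frac{\epsilon_L^{(\omega-1)/\omega}}{(3(1-\iota))^{1/\omega}}\le\frac{7}{\iota(1-\iota)}\left(\frac{dJ}{T}\right)^{\frac{\omega-1}{2\omega}}.\qquad\square$$
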